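# Which Attack-Relations Force a Dictator in the Aggregation of Supports?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that agents share $m$ arguments and an attack-relation but disagree about supports. Chen (TARK 2021) showed that, for $m\ge5$, only dictatorships are unanimous, grounded, neutral and independent while preserving preferred or stable extensions for all attack-relations. We ask which single attack-relations have this effect. Let $k$ be the largest in- or out-degree of the attack-relation. We give a complete answer for d-, s- and c-preferred extensions when $m\ge3k+6$, and for stable extensions when $m\ge2k+5$ and some attacker does not attack itself. Either an explicit condition holds and only dictatorships work, or the nomination rule works. Both bounds are optimal up to an additive constant. We also refute Chen's conjecture that five arguments are needed. With at least three agents, the exact numbers are four for stable and d-preferred extensions, and three for s- and c-preferred extensions. Finally, without self-attacks and for $m\ge4k+8$, dropping neutrality permits no anonymous escape for stable, s-preferred or c-preferred extensions, but it can for d-preferred extensions.

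## 1 Introduction

Bipolar argumentation adds supports to the attacks of Dung's frameworks [2, 7]. Participants in a debate may agree on the attacks and on which arguments to accept, yet draw different supports. Whether their agreement survives aggregation depends on the attacks.

**Example 1.** A council discusses a tram line.

- $a$: The line will pay for itself.
- $b$: The line will run at a loss.
- $x$: Fares will have to rise.

Here $a$ and $b$ attack each other. One councillor thinks that both $a$ and $b$ support $x$. Another thinks that $b$ and $x$ support each other. For each of them, $\{a\}$ is a stable extension. If we pool their supports, then $a$ indirectly supports its own attacker, and $\{a\}$ is no longer stable. If $b$ did not attack $a$, pooling would be harmless. △

Chen [3] introduced this aggregation problem and proved that, with at least five arguments, preserving extensions under four standard axioms forces a dictatorship. For the preferred semantics, Chen conjectured that five is optimal. Each of those proofs combines two different attack-relations, so it concerns rules that must work for both. A group in a given debate faces only one.

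We determine how far the impossibility extends in three directions.

1. **The attack-relation.** Below a degree bound, and apart from one degenerate case for stable extensions, we classify the attack-relations that force a dictator (Theorems 3 and 5). For all the others, pooling works. Examples show that the degree bounds are essentially optimal (Proposition 6).
2. **The number of arguments.** The conjecture is false for all three preferred semantics. For three or more agents we find the exact thresholds (Theorem 7).
3. **Neutrality.** Under a stronger degree bound and without self-attacks, dropping neutrality still leaves a dictator on some supports for three of the four semantics (Theorem 9). This fails for the fourth (Proposition 10).

**Paper overview.** Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendix.

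## 2 Bipolar argumentation

A *bipolar argumentation framework* consists of a finite set $V$ of arguments, an attack-relation $R$ and a support-relation $S$. We write $x\to y$ for an attack and $x\rightsquigarrow y$ for a support. The *essential constraint* requires $R\cap S=\emptyset$. Self-attacks are permitted.

For $X\subseteq V$, let $X^+$ be the set of arguments directly attacked by members of $X$, and let $X^-$ be the set of direct attackers of members of $X$. Thus $V^+$ is the set of all attacked arguments. Let $I$ be the set of *isolated* arguments, which neither attack nor are attacked.

Let $\mathrm{Reach}_S(X)$ consist of $X$ and everything reachable from $X$ by supports. We say that $X$ *reaches* $Y$ if $\mathrm{Reach}_S(X)$ meets $Y$. A support *leaves* $X$ if only its source is in $X$, and *enters* $X$ if only its target is.

As in [3], direct, supported and secondary attacks all count. The arguments *set-attacked* by $\Delta$ are therefore
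$$\mathrm{Att}_S(\Delta)=\mathrm{Reach}_S(\Delta)^+\cup\mathrm{Reach}_S(\Delta^+).$$

**Definition 1.** A set $\Delta\subseteq V$ is

- *conflict-free* if $\mathrm{Att}_S(\Delta)\cap\Delta=\emptyset$, that is, if $\Delta$ does not reach $\Delta^-$ and $\Delta^+$ does not reach $\Delta$;
- *safe* if $\mathrm{Att}_S(\Delta)\cap\mathrm{Reach}_S(\Delta)=\emptyset$;
- *closed* if no support leaves it;
- *stable* if $\mathrm{Att}_S(\Delta)=V\setminus\Delta$.

**Definition 2.** A set $\Delta$ is *Dung-admissible* if $\Delta\cap\Delta^+=\emptyset$ and $\Delta^-\subseteq\Delta^+$. Such a set is *d-admissible* if it is conflict-free, *s-admissible* if it is safe, and *c-admissible* if it is conflict-free and closed. For $\sigma\in\{d,s,c\}$, a *$\sigma$-preferred extension* is an inclusion-maximal $\sigma$-admissible set.

The following facts are immediate from the definitions (compare Proposition 1 and Lemmas 11–13 of [3]).

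**Fact 1.**

(a) c-admissibility implies s-admissibility, which implies d-admissibility. For $S=\emptyset$, all three coincide with Dung-admissibility.

(b) Deleting supports preserves $\sigma$-admissibility. Hence, if $\Delta$ is $\sigma$-preferred under $S$ and $\sigma$-admissible under $S'\supseteq S$, then it is $\sigma$-preferred under $S'$.

(c) A stable set that is Dung-admissible is d-preferred.

## 3 The model

Fix $V$ with $|V|=m$, an attack-relation $R$, and a set $N$ of $n\ge2$ agents. A support is *allowed* if it is not in $R$. Support-relations consist of allowed supports, and we assume that at least one support is allowed.

Let $k$ be the largest number of forbidden supports between distinct arguments that share a source or share a target. This is the largest in- or out-degree of $R$, ignoring self-attacks. Where we explicitly *waive* the essential constraint, all supports are allowed and $k=0$.

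An *aggregation rule* $F$ maps each profile $(S_1,\dots,S_n)$ of support-relations to a support-relation.

**Definition 3.** A rule is

- *unanimous* if its outcome always contains $\bigcap_j S_j$;
- *grounded* if its outcome is always contained in $\bigcup_j S_j$;
- *independent* if its decision on each support depends only on which agents accept that support;
- *neutral* if, in each profile, supports accepted by the same agents get the same decision;
- *anonymous* if permuting the agents never changes the outcome.

We call a rule *standard* if it has the first four properties, which are the axioms of [3]. A *dictatorship* always returns the relation of one fixed agent. The *nomination rule* returns $\bigcup_jS_j$. It is standard and anonymous.

A *property* is a set $P$ of support-relations. A rule *preserves* $P$ if its outcome lies in $P$ whenever all $S_j$ do. For a given semantics, $P(\Delta)$ is the property that $\Delta$ is an extension. A rule *preserves extensions* if it preserves every $P(\Delta)$.

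**Definition 4.** The relation $R$ is *dictatorial* for a semantics if every standard rule that preserves extensions under that semantics is a dictatorship.

## 4 Preservation results

We use a version of the meta-property of disjunctiveness [3, 8].

**Definition 5.** A property $P$ is *disjunctive on* a set $E$ of allowed supports if there is a *base* $S$, disjoint from $E$, such that for all $T\subseteq E$ we have $S\cup T\in P$ if and only if $T\neq\emptyset$.

**Lemma 2.** *Suppose that a standard rule preserves a property that is disjunctive on three supports, and also a property that is not closed under unions. Then it is a dictatorship.*

### 4.1 Preservation results for preferred extensions

Consider the following conditions on $R$.

- **(c)** Some Dung-admissible $\Delta$ has $\Delta^+\ne\emptyset$ and $\Delta\cup\Delta^+\ne V$.
- **(s)** Either (c) holds, or $I\ne\emptyset$ and some argument outside $I$ does not attack itself.
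- **(d)** Some Dung-admissible $\Delta$ has $\emptyset\ne\Delta^+\ne V^+$, and some allowed support leads from this $\Delta$ to an argument outside $\Delta\cup\Delta^-$.

**Theorem 3.** *Let $\sigma\in\{d,s,c\}$ and $m\ge3k+6$. If condition $(\sigma)$ holds, then $R$ is dictatorial for $\sigma$-preferred extensions. Otherwise, the nomination rule preserves them. If the essential constraint is waived, the same holds for every $R$ on at least six arguments.*

**Corollary 4.** *For each preferred semantics, deciding whether a given attack-relation with $m\ge3k+6$ is dictatorial is NP-complete.*

### 4.2 Preservation result for stable extensions

Here the condition concerns a single argument, so it can be checked in polynomial time.

- **(st)** Some argument $a$ that does not attack itself has $\emptyset\ne a^+\ne V^+$.

**Theorem 5.** *Let $m\ge2k+5$, and suppose that some attacker does not attack itself. If (st) holds, then $R$ is dictatorial for stable extensions. Otherwise, the nomination rule preserves them.*

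So, within this degree bound and without self-attacks, a dictator can be avoided exactly when all attackers have the same targets.

### 4.3 Sharpness of the bounds

The bounds $2k+5$ and $3k+6$ can be lowered by at most an additive constant.

**Proposition 6.** *Let $k\ge3$.*

*(a) Some attack-relation of degree $k$ on $2k+1$ arguments satisfies (st), although the nomination rule preserves stable extensions.*

*(b) Some attack-relation of degree $k$ on $3k-3$ arguments, with self-attacks, satisfies (d), (s) and (c), although the nomination rule preserves all three kinds of preferred extensions.*

The next theorem refutes the conjecture that follows Theorem 8 in [3].

**Theorem 7.**

*(a) For every $m\ge3$, the relation $\{a\to b\}$ is dictatorial for s-preferred and for c-preferred extensions.*

*(b) For every $m\ge4$, the relation $\{a\to b,\ b\to a\}$ is dictatorial for stable and for d-preferred extensions.*

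*(c) For $n\ge3$, these bounds are optimal. With fewer arguments, majority voting among three fixed agents preserves the respective extensions for every attack-relation.*

### 4.4 Preservation results without neutrality

**Definition 6.** Supports $e$ and $g$ are *exclusive* for $P$ if, for some base $S$, both $S\cup\{e\}$ and $S\cup\{g\}$ lie in $P$, but $S\cup\{e,g\}$ does not.

An agent *dictates* a support if the outcome contains it exactly when that agent accepts it.

**Lemma 8.** *Let $F$ be unanimous, grounded and independent. Let $E$ and $G$ be disjoint sets of three and two allowed supports. Suppose that $F$ preserves a property disjunctive on $E$, a property disjunctive on $G$, and, for each $e\in E$ and $g\in G$, a property for which $e$ and $g$ are exclusive. Then one agent dictates all five supports.*

**Theorem 9.** *Suppose that $m\ge4k+8$ and there are no self-attacks. Take the stable, s-preferred or c-preferred semantics, with its condition (st), (s) or (c). If the condition holds, then every unanimous, grounded and independent rule that preserves extensions lets one agent dictate at least five supports. Consequently, an anonymous rule of this kind exists if and only if the condition fails.*

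**Proposition 10.** *There are arbitrarily large attack-relations, with $k=2$ and no self-attacks, that are dictatorial for d-preferred extensions, although an anonymous, unanimous, grounded and independent rule preserves those extensions.*

## 5 Related work

The closest work is Chen's [3], from which we take the model and the axioms. It builds on Chen and Endriss [4], who aggregate attacks and show that the nomination rule preserves stable extensions in their setting. Lauren et al. [9] study quota and oligarchic rules in bipolar assumption-based argumentation, where both attacks and supports vary. None of these papers classifies fixed attack-relations. Awad et al. [1] do fix an attack-relation and study restrictions on it, but they aggregate labellings.

Nehring and Puppe [10] and Dokow and Holzman [6] characterise the abstract binary domains that force a dictator. Lemmas 2 and 8 are variants of arguments about winning coalitions from that literature and from graph aggregation [8]. In particular, Lemma 8 uses the idea of blocked issues from [10], and Theorem 7(b) uses Chen's pairing of non-simplicity with disjunctiveness. Our contribution is to determine which attack-relations produce the configurations that these arguments need.

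## 6 Conclusion

Within the ranges of Theorems 3 and 5, the nomination rule preserves extensions whenever any non-dictatorial standard rule does, and explicit conditions on the attacks say when. Three cases remain unclassified: attack-relations above the degree bounds, stable extensions when every attacker attacks itself, and d-preferred extensions without neutrality. Propositions 6 and 10 show that the first and last need different conditions.

## Appendix: Proofs

### Proofs of Lemmas 2 and 8

An independent rule assigns to each allowed support $e$ a family $\mathcal W_e$ of winning coalitions: it accepts $e$ exactly when the set of agents accepting $e$ lies in $\mathcal W_e$. Unanimity and groundedness give $N\in\mathcal W_e$ and $\emptyset\notin\mathcal W_e$.

Suppose that a family $\mathcal W$ with $\emptyset\notin\mathcal W$ satisfies:

- (α) it never contains both $C$ and $N\setminus C$;
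- (β) whenever $C_1\cup C_2\cup C_3=N$, it contains some $C_t$.

We claim that $\mathcal W=\{C:j\in C\}$ for some agent $j$. By (β), $\mathcal W$ has a minimal member $C$. If $C$ splits into two nonempty parts, then these parts and $N\setminus C$ violate (β). So $C=\{j\}$. If $j\in D$, then (β) applied to $D$, $N\setminus\{j\}$ and $\emptyset$ gives $D\in\mathcal W$. By (α), no other set is in $\mathcal W$.

*Lemma 2.* By neutrality, all families $\mathcal W_e$ coincide. Take $S_1,S_2$ in a preserved property that excludes $S_1\cup S_2$. If $C$ and $N\setminus C$ were both winning, they could report $S_1$ and $S_2$ respectively and produce $S_1\cup S_2$. This proves (α). For (β), let everyone accept the base of the disjunction, and let exactly $C_t$ accept its $t$-th support. Every agent satisfies the property, so one of the three supports must be accepted.

*Lemma 8.* As in the last step, for distinct $f,f'$ both in $E$ or both in $G$, and for any $C$, we have $C\in\mathcal W_f$ or $N\setminus C\in\mathcal W_{f'}$.

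Let $C\in\mathcal W_e$ for some $e\in E$. Exclusivity gives $N\setminus C\notin\mathcal W_g$ for both $g\in G$. Hence $C\in\mathcal W_g$ for both $g\in G$. The same argument works with $E$ and $G$ exchanged, so the five families coincide. Exclusivity now gives (α), and the disjunction on $E$ gives (β). □

### Two lemmas on allowed supports

Write $A[X]$ for the set of allowed supports with both ends in $X$.

**Lemma 11.** *Let $X,Y$ be disjoint nonempty sets of arguments.*

*(a) If no allowed support leads from $X$ to $Y$, then $|X|,|Y|\le k$. In particular, $A[Z]$ is strongly connected on $Z$ whenever $|Z|>2k$.*

*(b) If at most two do, then $|X|,|Y|\le k+2$ and $|X|+|Y|\le2k+3$.*

*Proof.* Each member of $X$ may support at least $|Y|-k$ members of $Y$. Each member of $Y$ may be supported by at least $|X|-k$ members of $X$. This gives the bounds on $|X|$ and $|Y|$. If both equal $k+2$, there are at least $2(k+2)\ge4$ allowed supports from $X$ to $Y$. □

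**Lemma 12.** *Suppose that $m\ge3k+6$ and (c) or (d) holds, or that $m\ge2k+5$ and (st) holds. For (c) or (d), the condition has a witness $M$ that is a minimal nonempty Dung-admissible set. For (st), put $M=\{a\}$. With $B=M^+$ and $O=V\setminus M$:*

*(i) Every member of $M$ attacks something, $|M|\le|B|$, and $|M|\le\max(1,|M^-|)$.*

*(ii) Under $A[O]$ with at most two supports deleted, $B$ reaches every member of $O$.*

*(iii) Under $A[O]$, every member of $O$ reaches $B$, and also reaches $M^-$ if $M^-\ne\emptyset$.*

*(iv) If $x\in O$ and $B\ne\{x\}$, then $B$ reaches every member of $O$ under $A[O]$ with the supports leaving $x$ deleted.*

*Proof.* Let $\Delta$ witness (c) or (d). Then $\Delta\setminus I$ is nonempty and Dung-admissible. Take a minimal nonempty Dung-admissible subset $M$ of it. We have $M^+\ne\emptyset$, since otherwise $M^-=\emptyset$ and $M\subseteq I$. Also $M^+\subseteq\Delta^+$. If $M\ne\Delta$, any support from $M$ to $\Delta\setminus M$ is allowed and ends outside $M\cup M^-$. So $M$ is a witness too.

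(i) This is clear if $|M|=1$. Otherwise, for each $p\in M$, the set $M\setminus\{p\}$ is not Dung-admissible. So some member of $M^-$ is attacked by $p$ and by no other member of $M$. This gives an injection from $M$ into $M^-\subseteq B$.

(ii), (iii) If either fails, the reached and unreached arguments split $O$ into two nonempty parts, with at most two allowed supports from the first to the second. One part contains $B$ or the nonempty set $M^-$, so it has at least $|M|$ members. Lemma 11(b) gives $|O|\le2k+3$ and $|M|\le k+2$. Hence $m\le3k+5$, and $m\le2k+4$ if $|M|=1$. This contradicts the bound on $m$.

(iv) Let $X\supseteq B$ be the reached set, and suppose $X\neq O$. No allowed support leads from the nonempty set $X\setminus\{x\}$ to $O\setminus X$. Thus $|O|\le2k+1$ and $|M|\le|X|\le k+1$, again a contradiction. □

Below we keep the notation $M,B,O$ and put $U=O\setminus B$.

### Proofs of Theorems 3 and 5

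Step 1 proves the positive halves. Steps 2 and 3 verify the hypotheses of Lemma 2. For the preferred semantics, we use only that non-attacks are allowed and that $k$ bounds the forbidden supports. The proof therefore also applies when the essential constraint is waived.

**Step 1: if the condition fails, the nomination rule works.** Let $\Delta$ be an extension under every $S_j$. For the preferred semantics, Fact 1(b) reduces the task to showing that $\Delta$ is $\sigma$-admissible under $\bigcup_jS_j$. This is trivial for $\Delta=\emptyset$, so assume $\Delta\ne\emptyset$.

*Cases c and s.* Since (c) fails, either $\Delta^+=V\setminus\Delta$ or $\Delta\subseteq I$.

If $\Delta^+=V\setminus\Delta$, both kinds of admissibility say that no support enters or leaves $\Delta$. This passes to unions.

Suppose that $\Delta\subseteq I$. Closed subsets of $I$ are c-admissible, and closedness passes to unions. So it suffices that $\Delta$ is closed under each $S_j$. For c this holds by definition. For s, every argument outside $I$ attacks itself, so safety gives $\mathrm{Reach}_{S_j}(\Delta)\subseteq I$. This closed set is s-admissible, and by maximality it equals $\Delta$.

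*Case d.* There are three possibilities.

- $\Delta^+=\emptyset$. Then $\Delta^-=\emptyset$, and $\Delta$ is always conflict-free.
- Every allowed support leaving $\Delta$ ends in $\Delta^-$. Since $\Delta^-\subseteq\Delta^+$, this forces $\Delta^+=V\setminus\Delta$. So $\Delta$ is conflict-free exactly when no support enters or leaves it. This passes to unions.
- $\Delta^+=V^+$. Then $\Delta^-=\emptyset$. If some $u\notin\Delta$ lay outside $\mathrm{Reach}_{S_j}(V^+)$, then $\Delta\cup\{u\}$ would be d-admissible under $S_j$. Hence $\mathrm{Reach}_{S_j}(V^+)=V\setminus\Delta$ for all $j$. No agent has a support entering $\Delta$, so $\Delta$ stays conflict-free.

*Stable case.* Let $a$ be an attacker that does not attack itself. Then $a^+=V^+$, so $a\notin V^+$. Stability gives $a\in\Delta$ or $a\in\mathrm{Reach}_{S_1}(\Delta^+)$, and in either case $\Delta^+\neq\emptyset$. No member of $\Delta$ attacks itself, so $\Delta^+=V^+$. Thus $\Delta$ is stable under $S$ exactly when $\mathrm{Reach}_S(V^+)=V\setminus\Delta$. This passes to unions.

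**Step 2: if the condition holds, some $P(\Delta)$ is disjunctive on three supports.** It suffices to find $\Delta$ and a set $H$ of allowed supports such that, among subsets of $H$, the property $P(\Delta)$

- is closed under adding supports,
- excludes the empty relation, and
- contains every relation that omits at most two members of $H$.

Indeed, a maximal subset of $H$ outside $P(\Delta)$ then omits at least three supports, and it is a base for any three of them.

*Stable case, and case d with $I\ne\emptyset$.* Take $\Delta=M$ and $H=A[O]$. Under every subset of $H$, the set $M$ is conflict-free, and it is stable exactly when $B$ reaches all of $O$. The first and third requirements follow from Lemma 12(ii) and Fact 1(b,c). For the second, $U\ne\emptyset$ in the stable case, and $M\cup I$ is a larger Dung-admissible set in case d.

*Remaining cases.* Take $\Delta=\emptyset$ and $H=A[V]$. The first requirement follows from Fact 1(b). The second holds because a nonempty Dung-admissible set exists.

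By Lemma 11(b), $H$ stays strongly connected after two deletions. Every nonempty set then reaches all arguments, and is unsafe because $R\ne\emptyset$. This settles s and c. If $I=\emptyset$, every nonempty Dung-admissible $\Gamma$ has $\Gamma^+\ne\emptyset$, and $\Gamma^+$ reaches $\Gamma$. This settles d.

**Step 3: if the condition holds, some $P(\Delta)$ is not closed under unions.**

*Cases c and s when (c) holds.* Here $U\ne\emptyset$. Let $S_1=A[O]$, and let $S_2$ consist of all allowed supports with source in $U$.

Under each relation, $M$ is closed and $B$ does not reach $M$, so $M$ is c-admissible. Under each, every member of $U$ reaches $B$: take a shortest path in Lemma 12(iii). A larger Dung-admissible set contains a member of $U$, so it reaches an argument that it attacks, and is unsafe. Thus $M$ is s- and c-preferred under both relations.

Under $S_1\cup S_2$, the set $B$ reaches $U$. Every member of $U$ supports every member of $M$, because $U\cap M^-=\emptyset$. So $M$ is not conflict-free.

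*Case s when (c) fails.* Here $I\ne\emptyset$. The Dung-admissible sets are exactly the subsets of $I$, since for any other such set $\Delta$, the set $\Delta\setminus I$ would witness (c).

Take $i\in I$ and an argument $x\notin I$ that does not attack itself. Since $\{x\}$ is not Dung-admissible, there is $z\in x^-\setminus x^+$. The set $I$ is safe, and hence s-preferred, under $\{i\rightsquigarrow x\}$ and under $\{x\rightsquigarrow z\}$. It is unsafe under their union.

*Stable case and case d.* The set $M$ is stable under $S_1=A[O]$. By Fact 1(c), it suffices to find $S_2$ such that $M$ is stable under $S_2$ but not conflict-free under $S_1\cup S_2$.

Suppose first that $M^-\ne\emptyset$. There is an allowed support $p\rightsquigarrow x$ with $p\in M$, $x\in O\setminus M^-$ and $B\ne\{x\}$. For d, this follows from (d) and $\emptyset\ne M^-\subseteq B$. In the stable case, take $x$ outside $\{a\}\cup a^+\cup a^-$.

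Obtain $S_2$ from $A[O]$ by deleting the supports leaving $x$ and adding $p\rightsquigarrow x$. Then $M$ reaches only $M\cup\{x\}$, and $\mathrm{Reach}_{S_2}(B)=O$ by Lemma 12(iv). So $M$ is stable. Under the union, $M$ reaches $M^-$ through $x$, by Lemma 12(iii).

Suppose next that $M^-=\emptyset$, so that $M$ is a singleton $\{a\}$. Choose $u\in V^+\setminus B$, and note that $u\ne a$. Let $S_2$ consist of $A[O\setminus\{u\}]$, all allowed supports leaving $a$, and $u\rightsquigarrow a$. Lemma 12(iv) gives $\mathrm{Reach}_{S_2}(B)=O\setminus\{u\}$.

Moreover, $a$ reaches every argument. It supports $u$ directly, and it reaches any $v\notin\{a,u\}$ through an intermediate argument outside $\{a,u,v\}$, since $m>2k+3$. So $a$ reaches an attacker of $u$, and $\{a\}$ is stable. Under the union, $B$ reaches $u$ and then $a$. □

### Proof of Corollary 4

Conditions (d), (s) and (c) are in NP. For hardness, we use that deciding whether an attack-relation has a nonempty Dung-admissible set is NP-complete [5]. Instances with an isolated argument are trivially positive, so assume there is none.

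Add disjoint directed 3-cycles of attacks, at least one, until $m\ge3k+6$. No Dung-admissible set meets these cycles. So every nonempty Dung-admissible set witnesses (c) and (d), and hence (s). If there is no such set, all three conditions fail. □

### Proof of Proposition 6

(a) Let $R$ be a regular tournament on $2k+1$ arguments. Every argument witnesses (st). A stable extension must be a singleton $\{a\}$, and every allowed support leaving $a$ ends in $a^-$. So $\{a\}$ is stable exactly when no support leaves $a$ and $\mathrm{Reach}_S(a^+)=V\setminus\{a\}$. This passes to unions.

(b) Let $\ell=k-1$, and take arguments $p_t,q_t,r_t$ for $t\in\mathbb Z_\ell$. Include the cycle of attacks $p_t\to q_t\to p_{t+1}$, attacks in both directions between every $q_t$ and every $r_{t'}$, and all self-attacks $r_t\to r_t$. The degree is $\ell+1=k$.

Let $M$ be the set of all $p_t$, and $Q$ the set of all $q_t$. No $r_t$ lies in a Dung-admissible set. Defending $p_{t+1}$ then requires $p_t$, and defending $q_t$ requires $q_{t-1}$. So the Dung-admissible sets are $\emptyset$, $M$ and $Q$. The set $M$ witnesses all three conditions.

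No support between $Q$ and the $r_t$ is allowed. Hence $Q$ is $\sigma$-admissible exactly when no support joins $M$ and $Q$. The same condition describes d-admissibility of $M$. For s- and c-admissibility of $M$, we need in addition that no support leads from $M$ to an $r_t$. All these conditions pass to unions, so Fact 1(b) applies. □

### Proof of Theorem 7

(a) Fix $x\notin\{a,b\}$. Let $S$ be the relation in which every argument outside $\{a,b\}$ supports both $a$ and $b$. Under any superset of $S$, the only nonempty set that can be s-admissible is $\{a\}$. It is c-admissible under $S$, and each of
$$a\rightsquigarrow x,\qquad b\rightsquigarrow x,\qquad b\rightsquigarrow a$$
makes it unsafe. So $P(\emptyset)$ is disjunctive on these three supports.

Obtain $S'$ from $S$ by replacing the two supports leaving $x$ with $b\rightsquigarrow x$. Then $\{a\}$ is s- and c-preferred under both $S$ and $S'$, but their union contains $b\rightsquigarrow x\rightsquigarrow a$. Lemma 2 applies.

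(b) Fix distinct $x,y\notin\{a,b\}$, and let $S$ be the relation in which $b$ supports every argument outside $\{a,b\}$. For both semantics:

- For $T\subseteq\{a\rightsquigarrow x,\ x\rightsquigarrow y,\ y\rightsquigarrow b\}$, the set $\{a\}$ is an extension under $S\cup T$ exactly when $|T|<3$.
- $P(\{a\})$ is disjunctive on $\{b\rightsquigarrow y,\ x\rightsquigarrow y\}$, with base $S\setminus\{b\rightsquigarrow y\}$. Under this base, $\{a\}$ does not set-attack $y$, and $\{a,y\}$ is d-admissible.

Let $\mathcal W$ be the family of winning coalitions of a standard rule preserving $P(\{a\})$. Put $\mathcal W^*=\{C:N\setminus C\notin\mathcal W\}$, which excludes $\emptyset$. The second item gives (α) for $\mathcal W^*$. The first gives (β), by letting exactly $N\setminus C_t$ accept the $t$-th support. So $\mathcal W^*=\{C:j\in C\}$ for some $j$, and then $\mathcal W=\mathcal W^*$.

(c) Self-supports affect no semantics. Write $xy$ for the Boolean variable stating that $x\rightsquigarrow y$ is present. Majority among three agents preserves every clause with at most two literals, and hence every 2-CNF formula. For $m\le2$ there are at most two variables, so every $P(\Delta)$ has a 2-CNF description.

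Let $m=3$. If $z$ is the third argument, then $x$ reaches $y$ exactly when $xy\vee(xz\wedge zy)$. This condition and its negation both have 2-CNF descriptions, so conflict-freeness has one. Note also that a disjunction of two conjunctions of literals has one.

*Stable extensions.* Assume that $\Delta$ is nonempty and conflict-free. We describe when it set-attacks an argument $y\notin\Delta\cup\Delta^+$.

- If $\Delta=\{a,b\}$, the condition is $ay\vee by$ when $y$ attacks itself, and is false otherwise.
- If $\Delta=\{a\}$ and $a^+=\emptyset$, the condition is that $a$ reaches $y^-\subseteq\{y,z\}$. This is false, a single reachability condition, or $ay\vee az$.
- If $\Delta=\{a\}$ and $a^+=\{z\}$, then $az$ is forbidden and conflict-freeness excludes $za$. The condition is $zy$, or $zy\vee ay$, or $zy\vee(ay\wedge yz)$.

*d-preferred extensions.* Maximality says that each Dung-admissible $\Gamma\supsetneq\Delta$ fails to be conflict-free. We describe this failure. It is impossible if $\Gamma^+=\emptyset$, which leaves three cases.

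- If $\Gamma=\{a,b\}$ attacks $z$, the condition is $za\vee zb$ when $z\notin\Gamma^-$. Otherwise it is $za\vee zb\vee az\vee bz$, and at least two of these supports are forbidden.
- If $\Gamma=\{a\}$ attacks $y$ and $z$, the condition is $ya\vee za$.
- If $\Gamma=\{a\}$ attacks only $z$, the condition is that $z$ reaches $a$ when $z\notin a^-$. Otherwise it is $(zy\wedge ya)\vee(ay\wedge yz)$.

Every condition listed has a 2-CNF description. □

### Proof of Theorem 9

We construct $E$ and $G$ as in Lemma 8. The last sentence of the theorem then follows from Step 1 above, the case $R=\emptyset$ being trivial. Since $m\ge4k+8$, we can always pick an argument outside any four sets of the form $v^+$ or $v^-$ and any seven further arguments. We use Lemma 11(a) throughout.

**Cases c and s when (c) holds.** Take $M$ from Lemma 12 and $u\in U$.

- If $|M|\ge2$, put $K=\{u\}$ and $G=\{u\rightsquigarrow p,\ u\rightsquigarrow p'\}$ for distinct $p,p'\in M$.
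- If $M=\{a\}$, pick $u'\in U\setminus(\{u\}\cup u^+)$. Put $K=\{u,u'\}$ and $G=\{u\rightsquigarrow a,\ u\rightsquigarrow u'\}$.

Let $Z=O\setminus K$, which contains $B$. Since $|Z|\ge|M|$, we have $|Z|\ge(m-2)/2\ge2k+3$. Let $E$ consist of three allowed supports from $Z$ to $u$. Let $S$ consist of $A[Z]$, all allowed supports from $K$ to $Z$, and, in the second case, $u'\rightsquigarrow a$. Under $S$, every member of $O$ reaches all of $Z$.

Consider $S\cup T$ with $T\subseteq E\cup G$. If $T$ misses $E$ or misses $G$, then $M$ is closed and $B$ does not reach $M$. Every proper superset of $M$ reaches $B$ and is unsafe. So $M$ is s- and c-preferred.

If $T$ meets both, then every member of $O$ reaches some member of $M$ and all of its targets. So every set meeting $O$ is unsafe, and $M$ is not conflict-free. By minimality of $M$, the only extension is $\emptyset$.

Thus $P(\emptyset)$ is disjunctive on $E$ with base $S\cup G$, and on $G$ with base $S\cup E$. Each pair in $E\times G$ is exclusive for $P(M)$.

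**Case s when (c) fails.** As in Step 3, the Dung-admissible sets are the subsets of $I$. Pick $i\in I$, $u\notin I$, and $x\notin\{i,u\}\cup u^+\cup u^-$. Put $Z=V\setminus\{i,x,u\}$ and $\Delta=\{i,x\}\cap I$.

Let $G=\{i\rightsquigarrow u,\ x\rightsquigarrow u\}$, and let $E$ consist of three allowed supports from $u$ to $Z$. Let $S$ consist of $i\rightsquigarrow x$, $x\rightsquigarrow i$ and all allowed supports with source in $Z$. Every member of $Z$ reaches all of $V$, so it belongs to no safe set.

Again consider $S\cup T$. If $T$ misses $E$ or misses $G$, then $\Delta$ reaches at most $\{i,x,u\}$, which contains no attack. So $\Delta$ is s-preferred. If $T$ meets both, every argument reaches all of $V$, and the only extension is $\emptyset$. We conclude as in the previous case.

**Stable case.** Let $a$ witness (st). We obtain the disjunctions from the following observation.

(∗) Let $Y\subseteq U$ have between one and four members, with $A[Y]$ strongly connected. Then $P(\{a\})$ is disjunctive on any set of allowed supports from $O\setminus Y$ to $Y$.

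Indeed, take the base $A[Y]\cup A[O\setminus Y]$. Under it, $B$ reaches exactly $O\setminus Y$, and any one of these supports makes $B$ reach all of $O$.

*Suppose that $a$ is attacked.* Pick seven distinct arguments $u,u',x_1,x_2,x_3,y_1,y_2$ outside $\{a\}\cup a^+\cup a^-$, with $x_t\notin u^-$ and $y_t\notin u^+\cup(u')^-$. Put
$$E=\{x_t\rightsquigarrow u:t=1,2,3\},\qquad G=\{y_t\rightsquigarrow u':t=1,2\}.$$
Both disjunctions follow from (∗).

For the pair $x\rightsquigarrow u$ and $y\rightsquigarrow u'$, put $Z=V\setminus\{a,x,u,y\}$. This set contains $B$, $u'$ and $a^-$. Take the base consisting of $a\rightsquigarrow x$, $u\rightsquigarrow y$, and all allowed supports from $Z$ to $O$. Whichever supports of the pair we add, $B$ reaches exactly $O$. The argument $a$ reaches $a^-$ exactly when we add both. So the pair is exclusive for $P(\{a\})$.

*Suppose that $a$ is unattacked.* Pick $u\in V^+\setminus B$, and distinct $y_1,y_2$ in $U\setminus(\{u\}\cup u^+\cup u^-)$. Pick distinct $w_1,w_2\in U\setminus\{u,y_1,y_2\}$ such that the cycle
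$$y_1\rightsquigarrow w_1\rightsquigarrow y_2\rightsquigarrow w_2\rightsquigarrow y_1$$
is allowed. Pick distinct $x_1,x_2,x_3$ outside $\{a,u,y_1,y_2\}\cup u^-$. Put
$$E=\{x_t\rightsquigarrow u:t=1,2,3\},\qquad G=\{u\rightsquigarrow y_t:t=1,2\}.$$
The disjunctions follow from (∗), with $Y=\{u\}$ and $Y=\{y_1,y_2,w_1,w_2\}$.

For the pair $x\rightsquigarrow u$ and $u\rightsquigarrow y$, put $Z=V\setminus\{a,u,y\}$. Let $\Delta=\{a\}$ if $y\in V^+$, and let $\Delta=\{a,y\}$ otherwise. Then $\Delta^-=\emptyset$ and $\emptyset\ne\Delta^+\subseteq Z$. Take the base consisting of $A[Z]$, all allowed supports leaving $a$, and $y\rightsquigarrow a$.

Under this base, $a$ reaches all of $V$ and $\Delta^+$ reaches all of $Z$. So $\Delta$ set-attacks all of $V^+\cup Z$, which contains $V\setminus\Delta$. Finally, $\Delta^+$ reaches $\Delta$ exactly when both supports of the pair are added. So the pair is exclusive for $P(\Delta)$. □

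### Proof of Proposition 10

For $\ell\ge8$, take the cycle of attacks $p_t\to q_t\to p_{t+1}$ with $t\in\mathbb Z_\ell$, the extra attack $q_1\to q_2$, and one isolated argument $i$. Let $M$ be the set of all $p_t$, and $Q$ the set of all $q_t$.

A Dung-admissible set containing one $q_t$ would contain all of $Q$, which the extra attack rules out. So the Dung-admissible sets are $\emptyset$, $\{i\}$, $M$ and $M\cup\{i\}$. The set $M$ witnesses (d), and Theorem 3 applies.

Let $F$ accept a support between $i$ and $M$, in either direction, exactly when all agents do. Let it accept every other support exactly when some agent does. This rule is anonymous, unanimous, grounded and independent.

The set $M\cup\{i\}$ is conflict-free exactly when no support enters or leaves $Q$. The rule preserves both this property and its negation.

The set $M$ is conflict-free exactly when no support joins $M$ and $Q$, and no two-step path through $i$ leads from one to the other. The rule preserves this property too. On any such path in the outcome, the support between $i$ and $M$ is accepted by everyone, so some agent has the whole path.

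The set $\{i\}$ is always d-admissible, so $\emptyset$ is never d-preferred. For the other three sets:

- $M\cup\{i\}$ is d-preferred exactly when it is conflict-free;
- $\{i\}$ is d-preferred exactly when $M\cup\{i\}$ is not conflict-free;
- $M$ is d-preferred exactly when it is conflict-free and $M\cup\{i\}$ is not.

Hence $F$ preserves d-preferred extensions. □
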